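# Online Learning of Kalman Filtering from Hits and Misses: The Role of Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of the Kalman state estimator of an unknown linear system when the learner never sees the state. Instead, at most $T/\tau$ times in $T$ steps, it is told how good its estimate was. We show that the minimax regret is, up to logarithmic factors,
$$\tau+\min\{\tau/\lambda,\sqrt T\},$$
where $\lambda$ is the smallest eigenvalue of the observability Gramian. The upper bound holds in all dimensions and uses one noisy bit per query, which reports whether the estimation error fell inside an unknown symmetric convex set. The lower bound holds for systems with at least three states and at least as many outputs, even if each query returns the exact squared error. In particular, hit-or-miss feedback yields $O(\log^3T)$ regret on every stable observable system, although bandit feedback normally costs $\sqrt T$. The reason is that the filter's own error acts as an exploration signal, which the learner can partly reconstruct from later outputs.

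## 1 Introduction

The Kalman filter is the optimal state estimator of a linear Gaussian system, but computing it requires the system model [2]. Without the model, one can still predict the *outputs* with polylogarithmic regret [3–5]. The *state* is harder to estimate, because the outputs determine the model at best up to a change of coordinates.

Ye, Zhang, Chi, Du and Hu [1] proved that state estimation from outputs alone has linear regret. They traced the difficulty to the learner's inability to evaluate its own filter. Their remedy is one noisy measurement of the full state every $\tau$ steps, which gives $\tilde O(\tau+\sqrt T)$ regret.

Such a measurement supplies much more than an evaluation. It reveals the direction of the error, and hence a gradient. Often only the evaluation is available. For instance, an antenna aimed at the estimated position of a receiver learns whether its packet was acknowledged, but not on which side it missed. This leads to the following questions: *Can the Kalman filter be learned from evaluations alone? If so, which property of the system determines the cost of not seeing the direction of the error?* Our contributions are as follows.

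- **Learning from one bit.** We attain $\tilde O(\tau+\sqrt T)$ regret on all the stable systems considered in [1], with each state measurement replaced by a single hit-or-miss bit. The learner knows neither the shape of the hit region nor the noise in the bit.

- **Observability removes the cost of exploration.** The same algorithm has regret $\tilde O(\tau/\lambda)$ when the observability Gramian has smallest eigenvalue $\lambda>0$. It does not need to know $\lambda$, and after an initial period it never perturbs its estimates. The key is an identity that recovers a descent direction by correlating the bit with the outputs before and after the query.

- **Matching lower bound.** We show that the dependence on $T$, $\tau$ and $\lambda$ is optimal up to logarithmic factors. This holds even for learners that choose their query times adaptively and see the exact loss.

**Related Work.** Besides [1], the closest work is by Zhang, Hu and Başar [6], who learn the Kalman filter from scalar loss values. They use a simulator that scores two perturbed filters on the same trajectory, and they bound sample complexity, so perturbations cost nothing. Binary sensors have also been used to quantize a system's output for identification [7]. Our bit instead scores the learner's own estimate.

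Bandit convex optimization usually estimates gradients by perturbing the action [8]. Shamir [9] showed that $\sqrt T$ regret is then unavoidable even for strongly convex quadratics. Our lower bound uses his observation that low regret confines the learner to uninformative actions, together with the idea from [1] of comparing similar systems. Polylogarithmic bandit regret is possible when the noise vanishes at the optimum [10], which is not the case here.

Extremum seeking sometimes uses a natural disturbance in place of an injected dither [11, 12]. There the disturbed variable is measured directly. Here it is the hidden estimation error, whose coordinates cannot be identified from the outputs. Our moment identities are instances of the second-order Stein identity behind principal Hessian directions [13].

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The pseudoinverse of $P$ is $P^\dagger$, and $\sigma_{\min}(P)^2=\lambda_{\min}(P^\top P)$. Semicolons denote vertical stacking. The letters $K,c$ denote positive constants that depend only on the parameters $n,p,\kappa$ below. They may change between occurrences unless they carry a subscript.

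## 2 Problem Formulation and Preliminaries

Consider the system
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^p$, and mutually independent noises $w_t\sim\mathcal N(0,W)$, $v_t\sim\mathcal N(0,V)$. The matrices $A,C,W,V$ are unknown. We use the standing assumptions of [1], with their constants merged into one.

**Assumption 2.1.** For a known $\kappa\ge2$, we have $\kappa^{-1}I\preceq W,V\preceq\kappa I$, $\|C\|\le\kappa$, and $\|A^k\|\le\kappa(1-1/\kappa)^k$ for all $k\ge0$.

Let $O_n=[C;CA;\dots;CA^{n-1}]$. The *observability margin* is $\lambda=\lambda_{\min}(O_n^\top O_n)$. It is positive exactly when $(A,C)$ is observable, and we allow $\lambda=0$.

### 2.1 Kalman Filter and Truncated Filters

The Kalman filter is $\hat x^{\tt KF}_t=\mathbb E[x_t\mid y_0,\dots,y_{t-1}]$, with error $e_t=x_t-\hat x_t^{\tt KF}$. Let $L$ be its steady-state gain and $F=A-LC$. For a filter length $h$, with $y_s=0$ for $s<0$, define
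$$Y_t=[y_{t-1};\dots;y_{t-h}],\qquad Y_t^+=[y_t;\dots;y_{t+n-1}],\qquad M^\star=[L,FL,\dots,F^{h-1}L].$$
The truncation error is $r_t=M^\star Y_t-\hat x_t^{\tt KF}$. The following standard facts are proved in Appendix A.

**Lemma 2.1.** *There is $\gamma\in[1-1/\kappa,1)$, depending only on $\kappa$, such that $\mathbb E\|r_t\|^2\le K(\gamma^t+\gamma^h)$. For every $T$, each of the stacked vectors $(x_t)_{t<T}$, $(y_t)_{t<T}$ and $(e_t)_{t<T}$ has covariance at most $KI$.*

### 2.2 Query Models and Problem Considered

At each time $t<T$, the learner commits to an estimate $\hat x_t$, observes $y_t$, and may then make a query. It may make at most $T/\tau$ queries, where $\tau\ge1$ is an integer. We consider two kinds of queries.

**Loss queries.** The answer is $\|x_t-\hat x_t\|^2$.

**Hit queries.** The answer is a bit $b_t$, drawn with fresh randomness, that equals $1$ with probability $\phi(x_t+\tilde v_t-\hat x_t)$. Here $\tilde v_t\sim\mathcal N(0,\tilde V)$ is independent noise. Both $\phi$ and $\tilde V$ are unknown.

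**Assumption 2.2.** We have $0\preceq\tilde V\preceq\kappa I$. The Borel function $\phi:\mathbb R^n\to[0,1]$ is even, has convex superlevel sets, and satisfies
$$\inf_{\|u\|\le1/\kappa}\phi(u)\ \ge\ \sup_{\|u\|\ge\kappa}\phi(u)+1/\kappa.$$

For large enough $\kappa$, this covers the indicator of any centered ellipsoid or box, the same bit flipped with a fixed probability below $1/2$, and the beam pattern $e^{-\|u\|^2}$. A loss query can simulate a hit query with $\phi$ the indicator of the unit ball. So can the state query $x_t+\tilde v_t$ of [1].

We measure performance by the regret of [1] and by the distance to the Kalman filter:
$${\tt R}(T)=\sum_{t<T}\big(\|x_t-\hat x_t\|^2-\|e_t\|^2\big),\qquad {\tt D}(T)=\sum_{t<T}\|D_t\|^2,\qquad D_t=\hat x_t-\hat x_t^{\tt KF}.$$
Queries carry information that the Kalman filter lacks, so ${\tt R}(T)$ can be small, or negative, without the filter having been learned. We therefore prove every bound for both quantities. The rate is
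$$\Phi(T,\tau,\lambda)=\tau+\min\{\tau/\lambda,\sqrt T\},\qquad\text{with }\tau/0=\infty.$$

## 3 Moments of the Hit Indicator

We first study a single query. Both lemmas of this section are proved in Appendix A.

Let $(Y,Y^+,x)=(Y_{2h},Y^+_{2h},x_{2h})$, and define $M^\circ$ by $\mathbb E[x\mid Y]=M^\circ Y$. Set
$$\varepsilon=x-M^\circ Y,\quad \nu=Y^+-O_nM^\circ Y,\quad \Gamma=\mathbb E[YY^\top],\quad G=\mathbb E[\nu\varepsilon^\top],\quad \mu=\sigma_{\min}(G)^2.$$
Thus $\varepsilon$ is the error of state estimation and $\nu$ is the error of output estimation. Only $\nu$ can be learned without queries.

**Lemma 3.1.** *The pair $(\varepsilon,\nu)$ is independent of $Y$. Moreover:*

1. *$\kappa^{-1}I\preceq\Gamma,\operatorname{Cov}(\varepsilon)\preceq KI$ and $\operatorname{Cov}(\nu)\preceq KI$;*
2. *$\|G\|\le K$ and $\mu\ge\lambda/\kappa^2$;*
3. *$\|M^\circ-M^\star\|_F^2\le K\gamma^h$, and $\|M^\circ\|_F\le R_M$ for a constant $R_M$ depending only on $n,\kappa$.*

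**Lemma 3.2.** *Fix $M$ with $\|M\|_F\le R_M$, and let $\Delta=M^\circ-M$. Let $b$ answer a hit query for the estimate $MY+\xi$, where either $\xi=0$ or $\xi\sim\mathcal N(0,I_n)$ is an independent dither. There is a symmetric matrix $H$ with $cI\preceq H\preceq KI$ such that*
$$\mathbb E[b\,\nu Y^\top]=-GH\Delta\Gamma. \tag{1}$$
*In the dithered case, we also have*
$$\mathbb E[b\,\xi Y^\top]=H\Delta\Gamma,\qquad \mathbb E[b(I-\xi\xi^\top)]=H,\qquad \mathbb E[b\,\nu\xi^\top]=GH. \tag{2}$$

The matrix $H$ depends on $M$. However, the map $X\mapsto HX\Gamma$ is always self-adjoint for the Frobenius inner product, with spectrum in a fixed interval $[c_1,K_1]$. So $H\Delta\Gamma$ is a descent direction for the distance from $M$ to $M^\circ$.

Identity (1) needs no dither. On an observable system, it says that *a filter is optimal exactly when the output residual is uncorrelated with past outputs among the hits*. To extract a descent direction from (1), we need a left inverse of $G$, but only to constant relative accuracy. By (2), a limited amount of dithering provides one.

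## 4 Learning Kalman Filtering from Evaluations

### 4.1 Lower Bound Results

We begin with the limits of the stronger query model. The proof is in Appendix B.

**Theorem 4.1.** *There are absolute constants $c_0,T_0>0$ with the following property. Let $p\ge n\ge3$, $\kappa\ge8$, $T\ge T_0$, $1\le\tau\le T$ and $\lambda\in[0,1]$. For every possibly randomized algorithm making at most $T/\tau$ adaptively timed loss queries, there is a system satisfying Assumption 2.1, with observability margin exactly $\lambda$, on which*
$$\min\{\mathbb E\,{\tt R}(T),\ \mathbb E\,{\tt D}(T)\}\ \ge\ c_0\,\frac{\Phi(T,\tau,\lambda)}{\log^2T}.$$

**Proof idea.** We use two systems with the same output law, related by a rotation of a weakly observed plane. The loss is invariant under this rotation when the estimate lies on its axis. To detect the rotation, the learner must move away from the axis, which costs regret. We make the dynamics weak enough that the learner cannot offset this cost by using the answers as extra measurements.

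### 4.2 Online Learning Algorithm with Hit Queries

Let $\ell=\max\{\tau,3h\}$. Divide time into blocks of length $\ell$, and let $t_j=j\ell+2h$ be the *query time* of block $j\ge0$. We take $h\ge n$, so the outputs in $Y_{t_j}$ and $Y_{t_j}^+$ all belong to block $j$. Let $\Pi$ be the projection onto the Frobenius ball of radius $R_M$.

**Algorithm 1** (Online learning from hits and misses).

*Input:* $T,\tau,h$ and constants $\eta,\beta,K_m,K_s$. Start with $M_0=0$ in *probing* mode. For epochs $k=0,1,\dots$:

1. Set $m_k=K_mh(1+\beta)^k$ and $\rho_k=\min\{1,\sqrt{\ell/m_k}\}$. The epoch consists of the next $\lceil m_k\rceil$ blocks. If it does not fit in the horizon, output $M_kY_t$ at all remaining times and stop.
2. In probing mode, let $J_k$ contain the first $\lceil\rho_km_k\rceil$ query times of the epoch. In *passive* mode, let it contain all of them.
3. Output $\hat x_t=M_kY_t+\xi_t$ throughout the epoch, and query $b_t$ for $t\in J_k$. Here $\xi_t\sim\mathcal N(0,I_n)$ for $t\in J_k$ in probing mode, and $\xi_t=0$ otherwise.
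4. Let $\hat{\mathbb E}$ denote the average over $t\in J_k$. Compute the least squares residuals
$$\hat\nu_t=Y_t^+-\hat NY_t,\qquad \hat N=\hat{\mathbb E}[Y^+Y^\top]\,\hat{\mathbb E}[YY^\top]^\dagger.$$
5. In probing mode, set
$$g_k=\hat{\mathbb E}[b\,\xi Y^\top],\qquad \hat G=\hat{\mathbb E}[b\,\hat\nu\xi^\top]\,\hat{\mathbb E}[b(I-\xi\xi^\top)]^\dagger.$$
In passive mode, set $g_k=-\hat G^\dagger\,\hat{\mathbb E}[b\,\hat\nu Y^\top]$.
6. Update $M_{k+1}=\Pi(M_k+\eta g_k)$.
7. If the mode is probing and $\sigma_{\min}(\hat G)\ge K_s\sqrt{\rho_k}$, freeze $\hat G$ and use passive mode in all later epochs.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, there are constants $\eta,\beta,K_m,K_s,K_h$, depending only on $n,p,\kappa$, for which the following holds. Let $T\ge3$, $\delta\in(0,1)$ and $h=\lceil K_h\log(T/\delta)\rceil$. Algorithm 1 makes at most $T/\tau$ hit queries, and with probability at least $1-\delta$,*
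$$\max\{|{\tt R}(T)|,\ {\tt D}(T)\}\le K\log^2(T/\delta)\,\Phi(T,\ell,\lambda).$$
*On the same event, if $\lambda>0$, no dither is used after time $K\ell^2/\lambda^2$. For $\delta=T^{-2}$, the displayed bound also holds in expectation.*

**Minimax rate.** For $\delta=T^{-2}$ we have $\ell\le K\tau\log T$. Hence, in the range of Theorem 4.1, the minimax expected regret over systems with margin at least $\lambda$ is $\tilde\Theta(\Phi(T,\tau,\lambda))$. The rate is the same for exact losses as for single bits. Observability improves on the rate $\tau+\sqrt T$ precisely when $\lambda$ exceeds $\tau/\sqrt T$, up to logarithmic factors.

**Comparisons to existing work.** For fixed $\delta$ and $\tau\gtrsim\log T$, the bound of [1, Theorem 5.2] with state queries is $O(\tau\log^4T\log(T/\tau)+\sqrt T\log^2T)$. With hit queries, Theorem 4.2 gives $O((\tau+\sqrt T)\log^2T)$ on every system in the class. On each observable system it gives $O(\tau\log^2T)$, which is $O(\log^3T)$ for $\tau\asymp\log T$.

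### 4.3 Proof of Theorem 4.2

The lemmas of this subsection are proved in Appendix C.

**Notations used in this proof.** Set $\eta=1/K_1$ and $\beta=c_1/(3K_1)\le1/3$. The constants $K_m\ge1$ and $K_s$ are fixed in Appendix C. We choose $K_h$ last, and assume for now that $h\ge\max\{n,\log T\}$ and $T\gamma^{h/2}\le1$.

We consider only epochs that start before time $T$. There are at most $K\log T\le Kh$ of them. Let $I_k$ be the set of times $t<T$ in epoch $k$, so that $|I_k|\le2\ell m_k$. Define
$$q_k=m_k\max\{\rho_k,\mu\},\qquad B=\Phi(T,\ell,\lambda).$$
The number $q_k$ is the effective sample size of the better of the two modes. Directly from the definitions,
$$h\le\rho_k^2m_k\le\ell,\qquad \rho_km_k\ge\sqrt{K_m}\,h,\qquad \rho_{k+1}\le\rho_k\le2\rho_{k+1},\qquad \rho_0\ge K_m^{-1/2}. \tag{3}$$
For $k\ge1$ we have $\ell m_k\le2\ell m_{k-1}\le2T$. Thus $\ell/\rho_k\le K(\ell+\sqrt T)$ for all $k$, and Lemma 3.1 gives
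$$\ell m_k/q_k=\min\{\ell/\rho_k,\ \ell/\mu\}\le KB. \tag{4}$$

**Convergence of the iterates.** The iterates and modes depend on the trajectory only through the windows $\omega_j=(Y_{t_j},Y_{t_j}^+,x_{t_j})$. These windows are almost independent.

**Lemma 4.1.** *The joint law of the windows of the complete blocks is within total variation distance $K\sqrt T\gamma^h$ of the law of independent copies of $\omega_0$.*

**Lemma 4.2.** *With probability at least $1-KT\gamma^h$, every epoch satisfies $\|M_k-M^\circ\|_F^2\le Kh/q_k$, and every probing epoch satisfies $\mu\le K\rho_k$.*

The next lemma controls the trajectory uniformly over filters. We therefore need no independence between $M_k$ and the data to which it is applied.

**Lemma 4.3.** *With probability at least $1-KT\gamma^h$, we have $\sum_{t<T}\|r_t\|\le K\sqrt h$ and $\max_{t<T}(\|e_t\|+\|\xi_t\|)\le K\sqrt h$, and every epoch satisfies*
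$$\Big\|\sum_{t\in I_k}Y_tY_t^\top\Big\|\le K\ell m_k,\qquad \Big\|\sum_{t\in I_k}e_tY_t^\top\Big\|_F\le Kh\sqrt{\ell m_k}.$$

**Regret decomposition.** Suppose the events of Lemmas 4.2 and 4.3 hold. For $t\in I_k$,
$$D_t=(M_k-M^\star)Y_t+\xi_t+r_t,\qquad\text{and}\qquad {\tt R}(T)={\tt D}(T)-2\sum_{t<T}\langle e_t,D_t\rangle.$$
It suffices to bound, for each of the three terms of $D_t$, its total squared norm and its total inner product with $e_t$.

**Learning regret.** Since $q_k\le K\max\{h,T\}$, Lemmas 3.1 and 4.2 give $\|M_k-M^\star\|_F^2\le Kh/q_k$. By Lemma 4.3, (4) and $h\le B$,
$$\sum_{t\in I_k}\|(M_k-M^\star)Y_t\|^2\le KhB,\qquad \Big|\sum_{t\in I_k}\langle e_t,(M_k-M^\star)Y_t\rangle\Big|\le Kh\sqrt{hB}\le KhB.$$
The sum over all epochs is at most $Kh^2B$.

**Dither and truncation regret.** By (3), a probing epoch has at most $2\rho_km_k\le2\ell/\rho_k$ dithered steps. In such an epoch $\mu\le K\rho_k$, so (4) bounds this number by $KB$. Each dithered step contributes at most $Kh$, for a total of $Kh^2B$. The terms involving $r_t$ contribute at most $Kh$ in total.

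**Overall regret upper bound.** We have shown that $|{\tt R}(T)|$ and ${\tt D}(T)$ are at most $Kh^2B$, except with probability $KT\gamma^h$. None of these constants depends on $h$. We can thus choose $K_h$ so that our assumptions on $h$ hold and this probability is at most $\delta$.

A probing epoch has $\mu\le K\sqrt{\ell/m_k}$. It therefore ends by time $\sum_{i\le k}2\ell m_i\le K\ell m_k\le K\ell^2/\lambda^2$. Queries occur only in complete blocks, at most once per block, so the budget is respected.

Finally, $\|\hat x_t\|\le R_M\|Y_t\|+\|\xi_t\|$, so ${\tt R}(T)$ and ${\tt D}(T)$ have second moments at most $K(Th)^2$. For $\delta=T^{-2}$, the Cauchy–Schwarz inequality bounds the contribution of the failure event to the expectation by $Kh$. ∎

## 5 Conclusion

The Kalman state estimator can be learned from occasional hit-or-miss bits, and the observability margin determines the minimax regret. On observable systems, the residuals of output estimation supply the direction that the feedback omits.

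Three limitations remain. First, the bounds match only up to logarithmic factors, and we have not optimized their dependence on $n,p,\kappa$. The constant in Lemma 3.2 can be exponentially small in $n$, because hits can be that rare. Second, the lower bound requires $p\ge n\ge3$. Third, it is a worst-case statement, so it does not show that every unobservable system is hard.

## References

1. L. Ye, A. Zhang, M. Chi, B. Du and J. Hu. Online learning of Kalman filtering: From output to state estimation. arXiv:2603.27159, 2026.
2. B. D. O. Anderson and J. B. Moore. *Optimal Filtering*. Prentice-Hall, 1979.
3. A. Tsiamis and G. J. Pappas. Online learning of the Kalman filter with logarithmic regret. *IEEE Trans. Automat. Control*, 2023.
4. U. Ghai, H. Lee, K. Singh, C. Zhang and Y. Zhang. No-regret prediction in marginally stable systems. *COLT*, 2020.
5. P. Rashidinejad, J. Jiao and S. Russell. SLIP: Learning to predict in unknown dynamical systems with long-term memory. *NeurIPS*, 2020.
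6. X. Zhang, B. Hu and T. Başar. Learning the Kalman filter with fine-grained sample complexity. arXiv:2301.12624, 2023.
7. L. Y. Wang, J.-F. Zhang and G. G. Yin. System identification using binary sensors. *IEEE Trans. Automat. Control*, 2003.
8. A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.
9. O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
10. J. Lumbreras and M. Tomamichel. Linear bandits with polylogarithmic minimax regret. arXiv:2402.12042, 2024.
11. J. P. Krieger and M. Krstic. Extremum seeking based on atmospheric turbulence for aircraft endurance. *J. Guid. Control Dyn.*, 2011.
12. T. Esram, J. W. Kimball, P. T. Krein, P. L. Chapman and P. Midya. Dynamic maximum power point tracking of photovoltaic arrays using ripple correlation control. *IEEE Trans. Power Electron.*, 2006.
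13. K.-C. Li. On principal Hessian directions for data visualization and dimension reduction: Another application of Stein's lemma. *J. Amer. Statist. Assoc.*, 1992.
14. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
15. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
16. B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

## Appendix A: Proofs of Preliminary Results

### A.1 Proof of Lemma 2.1

The stacked state is the image of the stacked process noise under a block Toeplitz matrix of norm at most $\sum_k\|A^k\|\le\kappa^2$. This proves the covariance bounds for $(x_t)$ and $(y_t)$. It also shows that $\Sigma_t=\operatorname{Cov}(e_t)$ and its limit $\Sigma$ are at most $\kappa^5I$.

Let $L_t$ be the Kalman gain at time $t$ and $F_t=A-L_tC$. As in [1, Appendix E], we use the standard identities [2, Chapter 4]
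$$\Sigma=F\Sigma F^\top+W+LVL^\top,\qquad \Sigma_{t+1}=F_t\Sigma_tF_t^\top+W+L_tVL_t^\top,$$
$$\Sigma-\Sigma_{t+1}=F(\Sigma-\Sigma_t)F_t^\top.$$
The first gives $\|L\|\le K$ and $F\Sigma F^\top\preceq\gamma^2\Sigma$ with $\gamma=\sqrt{1-\kappa^{-6}}$. Hence $\|F^k\|\le K\gamma^k$. The second gives $\Psi_tW\Psi_t^\top\preceq\Sigma_t$ for $\Psi_t=F_{t-1}\cdots F_1$ and $t\ge1$, so $\|\Psi_t\|\le K$. The third then gives $\|\Sigma-\Sigma_t\|\le K\gamma^t$.

The untruncated filter $\bar x_t=\sum_{s=1}^tF^{s-1}Ly_{t-s}$ has error covariance $\sum_{k<t}F^k(W+LVL^\top)(F^k)^\top\preceq\Sigma$. By orthogonality,
$$\mathbb E\|\bar x_t-\hat x_t^{\tt KF}\|^2\le\operatorname{tr}(\Sigma-\Sigma_t)\le K\gamma^t.$$
The terms of $\bar x_t$ with $s>h$ have total $L^2$ norm at most $K\gamma^h$. This proves the bound on $r_t$.

Finally, write $e_t=x_t-M^\star Y_t+r_t$, with $h$ so large that $T\gamma^h\le1$. The middle term is a convolution of $(y_t)$ with a kernel of $\ell^1$ norm at most $K$. The covariance of $(r_t)_{t<T}$ has trace at most $K$. The bound for $(e_t)$ follows. ∎

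### A.2 Proof of Lemma 3.1

We have $Y^+=O_nx+\zeta$, where $\zeta$ depends only on the noises at times $2h$ and later. Hence $\nu=O_n\varepsilon+\zeta$. This gives the independence claim and $G=O_n\operatorname{Cov}(\varepsilon)$.

The measurement noise gives $\Gamma\succeq\kappa^{-1}I$. Since $w_{2h-1}$ is independent of $(x_{2h-1},Y)$, we have $\operatorname{Cov}(\varepsilon)\succeq W$. The upper bounds in parts 1 and 2 follow from Lemma 2.1. Also, $\|Ga\|\ge\sqrt\lambda\,\|a\|/\kappa$ for all $a$.

For part 3, we have $\|M^\circ\|_F^2\le\kappa\,\mathbb E\|M^\circ Y\|^2\le\kappa\,\mathbb E\|x\|^2\le n\kappa^6$. By the tower property, $(M^\star-M^\circ)Y=\mathbb E[r_{2h}\mid Y]$. Thus $\|M^\star-M^\circ\|_F^2\le\kappa\,\mathbb E\|r_{2h}\|^2\le K\gamma^h$. ∎

### A.3 Proof of Lemma 3.2

**The identities.** The argument of $\phi$ is $u=\varepsilon+\tilde v+\Delta Y-\xi$. It is a centered Gaussian vector whose covariance $S$ satisfies $\kappa^{-1}I\preceq S\preceq KI$. Define
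$$H=S^{-1}\,\mathbb E[\phi(u)(S-uu^\top)]\,S^{-1}.$$
Let $X,X'$ be centered and jointly Gaussian with $u$. Set $P=\mathbb E[Xu^\top]$ and $P'=\mathbb E[X'u^\top]$. Gaussian conditioning gives
$$\mathbb E[XX'^\top\mid u]-\mathbb E[XX'^\top]=PS^{-1}(uu^\top-S)S^{-1}P'^\top,$$
and therefore
$$\mathbb E\big[\phi(u)\big(XX'^\top-\mathbb E[XX'^\top]\big)\big]=-PHP'^\top.$$
The vectors $\nu,Y,\xi$ are mutually independent. Their covariances with $u$ are $G$, $\Gamma\Delta^\top$ and, in the dithered case, $-I$. Substituting these gives (1) and (2).

**The bounds on $H$.** Clearly $H\preceq S^{-1}\preceq\kappa I$. For the lower bound, write $u=S^{1/2}z$ with $z$ standard Gaussian. It suffices to prove
$$\mathbb E\big[\phi(S^{1/2}z)\big(1-\langle a,z\rangle^2\big)\big]\ge c\qquad\text{for all unit vectors }a. \tag{5}$$
Write $z=\zeta a+z^\perp$ with $\zeta=\langle a,z\rangle$. For $s\in(0,1)$, the set $\mathcal K_s=\{z:\phi(S^{1/2}z)>s\}$ is symmetric and convex. Let $\pi_s(v)=\mathbb P(va+z^\perp\in\mathcal K_s)$. Marginals of log-concave functions are log-concave [14], so $\pi_s$ is log-concave. It is also even, and hence nonincreasing in $|v|$.

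With $\zeta'$ an independent copy of $\zeta$, the left side of (5) equals
$$\int_0^1\mathbb E[\pi_s(\zeta)(1-\zeta^2)]\,ds=\frac12\int_0^1\mathbb E\big[(\pi_s(\zeta)-\pi_s(\zeta'))(\zeta'^2-\zeta^2)\big]\,ds.$$
The product inside the last expectation is always nonnegative.

By Assumption 2.2, there are constants $2c_2\le K_2$ and an interval of levels $s$, of length $1/\kappa$, on which $\mathcal K_s$ lies between the centered balls of radii $2c_2$ and $K_2$. For these levels, on the event $\{|\zeta|\le c_2,\ |\zeta'|>K_2\}$, the product is at least $\mathbb P(\|z^\perp\|\le c_2)(K_2^2-c_2^2)$. This proves (5). ∎

## Appendix B: Proof of Theorem 4.1

**The systems.** First take $n=p=3$ and $W=V=I_3$. Write $x_t=(s_t,z_t)$ and $y_t=(y_t',y_t'')$ in $\mathbb R\times\mathbb R^2$. Let $U_\pm$ be the planar rotations by $\pm\theta$, and let $\mathbf e=(1,0)^\top$. For $a\in(0,1]$, define
$$A_\pm=\begin{bmatrix}0&0\\ aU_\pm\mathbf e&0\end{bmatrix},\qquad C_\pm=\begin{bmatrix}8&0\\0&\sqrt\lambda\,U_\pm^\top\end{bmatrix}.$$
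Both systems satisfy Assumption 2.1, since $A_\pm^2=0$. Their Gramian is $\operatorname{diag}(64+\lambda a^2,\lambda,\lambda)$, so their margin is $\lambda$.

For $t\ge1$, the $s_t$ are independent standard Gaussians. Let $\hat s_t=8y_t'/65$ for $t\ge1$, and $\hat s_0=0$. The residual $\zeta_t=s_t-\hat s_t$ has variance at most $1/65$, and
$$\hat x_t^{\tt KF}=(0,\ a\hat s_{t-1}U_\pm\mathbf e),\qquad e_t=w_{t-1}+(0,\ a\zeta_{t-1}U_\pm\mathbf e),\qquad t\ge1.$$
Let $Q=T/\tau$. Write ${\tt R}_\pm,{\tt D}_\pm,\mathbb E_\pm$ for the quantities under each system. We may assume $\mathbb E_\pm{\tt D}_\pm<\infty$, since otherwise the corresponding expected regret is also infinite.

**Step 1: The answers are of little use as measurements.** The noise $w_{t-1}$ is independent of $D_t$. The residual $\zeta_{t-1}$ is independent of the sigma-field generated by $x_0,\dots,x_{t-2}$, by $y_0,\dots,y_{t-1}$ and by the algorithm's random seed. This sigma-field determines whether time $t-1$ is queried. If it is not queried, the sigma-field also determines $D_t$. Hence
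$$2\,\mathbb E\langle e_t,D_t\rangle\le\mathbb E\big[2a|\zeta_{t-1}|\,\|D_t\|\,\mathbf 1\{t-1\text{ is queried}\}\big]\le\tfrac12\mathbb E\|D_t\|^2+\tfrac{2a^2}{65}\,\mathbb P(t-1\text{ is queried}).$$
Summing over $t$, and using $e_0=0$, gives
$$\mathbb E_\pm{\tt R}_\pm\ge\tfrac12\mathbb E_\pm{\tt D}_\pm-a^2Q/32. \tag{6}$$

**Step 2: Conditioning.** Let $\Xi$ consist of $(s_t,y_t)_{t<T}$ and the seed. By rotational invariance of the noise, $\Xi$ has the same law under both systems. Given $\Xi$, the vectors $z_t$ with $t\ge1$ are independent, with
$$z_t\sim\mathcal N(\sigma^2U_\pm f_t,\ \sigma^2I_2),\qquad \sigma^2=\frac1{1+\lambda},\qquad f_t=as_{t-1}\mathbf e+\sqrt\lambda\,y_t''.$$
Let $\Lambda=K_0\log T\ge1$, and define the event
$$\mathcal E=\Big\{\max_{t<T}\max\{s_t^2,\hat s_t^2,\|y_t''\|^2\}\le\Lambda,\quad \sum_{t\le T-2}\hat s_t^2\ge T/2\Big\}.$$
The Gaussian coordinates involved have variance at most $3$. The $\hat s_t$ with $t\ge1$ are independent with variance $64/65$. A union bound and the law of large numbers give $\mathbb P(\mathcal E)\ge1/2$ for suitable absolute constants $K_0,T_0$.

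**Step 3: Parameters.** Set
$$\bar\lambda=\max\{\lambda,\min\{1,\tau/\sqrt T\}\},\quad r=\frac{\tau}{2^{10}\bar\lambda\Lambda^2},\quad a^2=\min\{\bar\lambda,r/Q\},\quad \sin^2\theta=\frac r{a^2T}.$$
Then $\tau/\bar\lambda\ge\Phi(T,\tau,\lambda)/2$ and $a^2Q\le r$. There are two cases, and $\sin^2\theta\le1$ in both.

- **(i)** If $r/Q\le\bar\lambda$, then $\sin^2\theta=1/\tau$.
- **(ii)** Otherwise $\bar\lambda<\tau/\sqrt T$. This forces $\bar\lambda=a=1$ and $\sin^2\theta=r/T$.

**Step 4: The answers reveal little about the sign.** Fix $\Xi\in\mathcal E$, so that $\|f_t\|^2\le4\bar\lambda\Lambda$. Let $P_\pm$ be the conditional laws of the sequence of answers, and $E_\pm$ the corresponding expectations. Under both signs, the estimates and query decisions are the same functions of earlier answers. We claim that
$$E_+{\tt D}_+\le r\quad\Longrightarrow\quad \mathrm{KL}(P_+\|P_-)\le1/4. \tag{7}$$

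An answer at time $0$ is deterministic. For $t\ge1$, let $\hat z_t$ be the last two coordinates of $\hat x_t$. Given $\Xi$ and the earlier answers, the answer at time $t$ is equivalent to $\|z_t-\hat z_t\|^2/\sigma^2$. This is noncentral chi-square with two degrees of freedom and noncentrality $\|\sigma^2U_\pm f_t-\hat z_t\|^2/\sigma^2$. The two noncentralities differ by
$$2|\langle(U_+-U_-)f_t,\hat z_t\rangle|\le4|\sin\theta|\,\|f_t\|\,\|\hat z_t\|.$$
Also, $\|\hat z_t\|^2\le2\|D_t\|^2+2a^2\Lambda$. In case (i), Lemma D.3 and the chain rule give
$$\mathrm{KL}(P_+\|P_-)\le128\sin^2\theta\,\bar\lambda\Lambda\,\big(E_+{\tt D}_++a^2Q\Lambda\big)\le\frac{256\,\bar\lambda\Lambda^2r}{\tau}=\frac14.$$
In case (ii), we bound the divergence of each answer by that of $z_t$ itself, which is $2\sigma^2\sin^2\theta\,\|f_t\|^2\le8\Lambda r/T$. The total is at most $8\Lambda r/\tau\le1/4$. This proves (7).

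**Step 5: Conclusion.** On $\mathcal E$, every sequence of estimates satisfies
$${\tt D}_++{\tt D}_-\ge\frac12\sum_{t=1}^{T-1}a^2\hat s_{t-1}^2\|(U_+-U_-)\mathbf e\|^2\ge a^2T\sin^2\theta=r.$$
If $E_+{\tt D}_+\le r$, then (7) and Pinsker's inequality give $\mathrm{TV}(P_+,P_-)\le1/2$. Hence $E_+{\tt D}_++E_-{\tt D}_-\ge r/2$. This inequality is trivial if $E_+{\tt D}_+>r$.

Averaging over $\Xi$, one of the two systems has $\mathbb E\,{\tt D}\ge r/8$. By (6), that system also has $\mathbb E\,{\tt R}\ge r/32$. Since $r\ge\Phi(T,\tau,\lambda)/(2^{11}\Lambda^2)$, the theorem follows for $n=p=3$.

For general $p\ge n\ge3$, append $n-3$ independent white state coordinates, each with its own unit-gain sensor, and $p-n$ outputs of pure noise. Include all of them in $\Xi$. The margin is unchanged and the Kalman estimate of the new coordinates is zero, so Steps 1–5 apply as written, with $\hat z_t$ the estimate of $z_t$. ∎

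## Appendix C: Omitted Proofs in Section 4.3

### C.1 Proof of Lemma 4.1

By linearity, $\omega_j=\omega_j^0+Px_{j\ell}$. Here $\omega_j^0$ depends only on the noises in block $j$ and has the law of $\omega_0$. The window starts $h$ steps into the block, so $\|P\|\le K\gamma^h$.

We next check that $\operatorname{Cov}(\omega_0)\succeq cI$. Consider a linear form $a^\top[Y;Y^+]+a'^\top x$. Because of the measurement noise, its standard deviation is at least $\|a\|/\sqrt\kappa$. By the triangle inequality, it is also at least $\|a'\|/\sqrt\kappa-K\|a\|$. Together these give a lower bound of $c(\|a\|+\|a'\|)$.

Given all noises before block $j$, the divergence of the law of $\omega_j$ from that of $\omega_0$ is thus at most $K\gamma^{2h}\|x_{j\ell}\|^2$. These noises determine the earlier windows. By convexity and the chain rule, the joint divergence is at most $KT\gamma^{2h}$. Pinsker's inequality completes the proof. ∎

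### C.2 Proof of Lemma 4.2

By Lemma 4.1, we may take the windows to be independent copies of $\omega_0$. Given the earlier epochs, the samples indexed by $J_k$ are then independent and distributed as in Lemma 3.2 with $M=M_k$. Write $\Delta_k=M^\circ-M_k$, let $H_k$ be the corresponding matrix $H$, and set $\alpha_k=\sqrt{h/|J_k|}$. By (3), $\alpha_k\le K_m^{-1/4}$.

**Concentration.** Let $Z=[1;Y;\nu;\xi]$. Both $Z$ and $bZ$ have dimension at most $Kh$ and sub-Gaussian norm at most $K$. Since $b^2=b$, Lemma D.1 gives
$$\|(\hat{\mathbb E}-\mathbb E)[ZZ^\top]\|+\|(\hat{\mathbb E}-\mathbb E)[bZZ^\top]\|\le K\alpha_k$$
in all complete epochs, except with probability $4Te^{-h}$. Here $\mathbb E$ is conditional on the earlier epochs. We work on this event.

Choose $K_m$ so large that $\hat{\mathbb E}[YY^\top]\succeq\Gamma/2$ and, in probing epochs, $\hat{\mathbb E}[b(I-\xi\xi^\top)]\succeq H_k/2$. Then
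$$\|\hat N-O_nM^\circ\|=\big\|\hat{\mathbb E}[\nu Y^\top]\,\hat{\mathbb E}[YY^\top]^{-1}\big\|\le K\alpha_k.$$
Since $\hat\nu=\nu-(\hat N-O_nM^\circ)Y$ and $\|\hat{\mathbb E}[bZZ^\top]\|\le K$, replacing $\nu$ by $\hat\nu$ changes each average used by the algorithm by at most $K\alpha_k$. Thus (1) gives
$$\|\hat{\mathbb E}[b\,\hat\nu Y^\top]+GH_k\Delta_k\Gamma\|\le K\alpha_k. \tag{8}$$
In probing epochs, (3) gives $\alpha_k^2\le h/(\rho_km_k)\le\rho_k$. So (2) yields
$$\|g_k-H_k\Delta_k\Gamma\|\le K\sqrt{h/(\rho_km_k)},\qquad \|\hat G-G\|\le K_3\sqrt{\rho_k}, \tag{9}$$
where $K_3\ge1$ does not depend on $K_s$. Set $K_s=K_3/\beta$.

**Probing epochs.** If epoch $k\ge1$ is probing, the test in step 7 failed in epoch $k-1$. By (9), $\sqrt\mu\le(K_s+K_3)\sqrt{\rho_{k-1}}$, so $\mu\le K\rho_k$. The same bound holds for $k=0$, by (3) and $\mu\le K$. This proves the second claim of the lemma. It also shows that $q_k\le K\rho_km_k$, so the first bound in (9) is at most $K\sqrt{h/q_k}$.

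**Passive epochs.** Suppose the test succeeds in epoch $i$. By (9), $\|\hat G-G\|\le\beta\,\sigma_{\min}(\hat G)$. Since $\beta\le1/3$ and $K_s\ge3$,
$$\|\hat G^\dagger G-I\|\le\beta,\qquad \mu\ge\rho_i,\qquad \|\hat G^\dagger\|\le2/\sqrt\mu.$$
Hence $q_k=\mu m_k$ for all $k>i$. Multiplying the matrix in (8) by $\hat G^\dagger$ gives
$$\|g_k-\hat G^\dagger GH_k\Delta_k\Gamma\|\le K\sqrt{h/q_k}.$$

**The recursion.** The matrices $g_k$ have $n$ rows, so their spectral and Frobenius norms are comparable. Also, $\eta\|H_k\Delta_k\Gamma\|_F\le\|\Delta_k\|_F$. In both modes we therefore have
$$\eta\|g_k-H_k\Delta_k\Gamma\|_F\le\beta\|\Delta_k\|_F+K\sqrt{h/q_k}.$$
The map $X\mapsto X-\eta H_kX\Gamma$ has norm at most $1-3\beta$. The projection $\Pi$ is nonexpansive and fixes $M^\circ$. It follows that
$$\|\Delta_{k+1}\|_F\le(1-2\beta)\|\Delta_k\|_F+K\sqrt{h/q_k}.$$
Let $a_k=\|\Delta_k\|_F\sqrt{q_k/h}$. Since $q_{k+1}\le(1+\beta)q_k$, we get $a_{k+1}\le(1-\beta)a_k+K$. As $a_0\le K$, all $a_k$ are at most a constant. ∎

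### C.3 Proof of Lemma 4.3

Draw a standard Gaussian vector for every time in advance, to be used if that time is dithered. Apply Lemma D.2 with $x=h$ to these vectors and to each $e_t$ and $r_t$. This gives $\|e_t\|+\|\xi_t\|\le K\sqrt h$ and $\|r_t\|\le K\sqrt h(\gamma^{t/2}+\gamma^{h/2})$ for all $t<T$, except with probability $6Te^{-h}$. The first two claims follow from $T\gamma^{h/2}\le1$.

The sets $I_k$ are deterministic. For a unit vector $a\in\mathbb R^{ph}$, the sequence $(a^\top Y_t)_{t\in I_k}$ is a convolution of $(y_t)$ with a kernel of $\ell^1$ norm at most $\sqrt h$. Its covariance has norm at most $Kh$ and trace at most $K|I_k|$. Apply Lemma D.2 with $x=(1+p\log9)h$ over a $1/4$-net of the sphere with at most $9^{ph}$ points. Except with probability $2e^{-h}$,
$$\Big\|\sum_{t\in I_k}Y_tY_t^\top\Big\|\le K(|I_k|+h^2)\le K\ell m_k.$$

Each of the $nph$ entries of $\sum_{t\in I_k}e_tY_t^\top$ has mean zero, by orthogonality of the Kalman error. Each has the form $\langle X,X'\rangle=\frac14(\|X+X'\|^2-\|X-X'\|^2)$, where $X,X'$ are jointly Gaussian with covariances at most $KI$. By Lemma D.2, each entry is at most $K\sqrt{h\ell m_k}$ in absolute value, except with probability $4e^{-h}$. This gives the Frobenius bound.

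The total failure probability is at most $KThe^{-h}\le KT\gamma^h$, because $\gamma\ge1/2$. ∎

## Appendix D: Technical Lemmas

**Lemma D.1** ([15, Theorem 5.39 and Remark 5.40]). *Let $Z_1,\dots,Z_m$ be i.i.d. vectors in $\mathbb R^d$, not necessarily centered, with sub-Gaussian norm at most $s$. There is a constant $C_s$, depending only on $s$, such that for every $x>0$, with probability at least $1-2e^{-x}$,*
$$\Big\|\frac1m\sum_iZ_iZ_i^\top-\mathbb E[Z_1Z_1^\top]\Big\|\le C_s\Big(\sqrt{\frac{d+x}m}+\frac{d+x}m\Big).$$

**Lemma D.2** ([16, Lemma 1]). *If $X\sim\mathcal N(0,P)$ and $x>0$, then with probability at least $1-2e^{-x}$,*
$$\big|\|X\|^2-\operatorname{tr}P\big|\le2\sqrt{x\,\|P\|\operatorname{tr}P}+2x\|P\|.$$

**Lemma D.3.** *Let $\chi_\alpha$ be the noncentral chi-square density with two degrees of freedom and noncentrality $\alpha\ge0$. Then $\mathrm{KL}(\chi_\alpha\|\chi_{\alpha'})\le(\alpha-\alpha')^2$.*

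*Proof.* If $\alpha\ge1$, data processing from the underlying Gaussian vectors gives the bound $(\sqrt\alpha-\sqrt{\alpha'})^2/2\le(\alpha-\alpha')^2/2$.

Suppose $\alpha\le1$. We have $\chi_\alpha(x)=\frac12e^{-(x+\alpha)/2}\psi(\alpha x/4)$, where $\psi(u)=\sum_ku^k/(k!)^2$. Comparing coefficients gives $0\le\psi'\le\psi$ and $\psi''\ge0$ on $[0,\infty)$. Hence $(\log\psi)''\ge-1$, and Taylor's theorem gives
$$\log\chi_{\alpha'}(x)\ge\log\chi_\alpha(x)+(\alpha'-\alpha)\,\partial_\alpha\log\chi_\alpha(x)-(\alpha'-\alpha)^2x^2/32.$$
Under $\chi_\alpha$, the score has mean zero and $\mathbb E\,x^2=\alpha^2+8\alpha+8\le17$. Taking expectations proves the lemma. ∎
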